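# Exact Dependency Models of Black Box Real-Time Systems from a Number of Chosen Schedules Depending Only on Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependency model mined from execution traces may contain orderings that come from the scheduler and not from the design. We ask how many periods must be observed to remove all of them, when the integrator can replay the inputs and choose the task priorities.

For monotone firing rules, this number can be bounded independently of the number $n$ of tasks. Let $w$ be the width of the unknown dependency order, that is, the largest number of mutually independent tasks. If each task waits for all its inputs, a deterministic polynomial-time algorithm recovers the order exactly from one arbitrary trace and at most $2w^2$ further periods, in at most $w+1$ adaptive rounds. It is told neither $w$ nor any grouping of the tasks into threads. The number of rounds is optimal to within one: for fixed $w$ and $1\le r<w$, the best deterministic $r$-round learner needs $\Theta(n^{1/r})$ periods, and randomized learners also need polynomially many. For arbitrary monotone rules, including OR and threshold activation, a second algorithm recovers the order from at most $(4w)^{2w}$ periods.

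## 1. Introduction

End-to-end timing analysis becomes less pessimistic when the dependencies between tasks are known, because a task cannot be preempted by one that has to wait for it. Suppliers of black box components seldom document these dependencies. Feng, Wang, Zheng, Kanajan and Seshia [7] proposed learning them from execution traces, and used a learned dependency to exclude a preemption in an automotive controller.

They also identified the weakness of this approach. The model is reliable only if the traces are exhaustive, and a scheduler may never show some behaviors that the design permits. Two independent tasks that always run in the same order then look dependent. Other passive methods [1, 10, 14] face the same difficulty. The integrator therefore needs to know how to obtain exhaustive traces, how many are required, and when to stop.

In this paper, we answer these questions for an integrator who can replay inputs and set priorities. Delaying one task per period reveals all dependencies in $n$ periods. If a partition of the tasks into $w$ sequential threads is known, delaying one thread per period suffices. This is the classical argument that the dimension of an order is at most its width [6, 9], and related ideas underlie node throttling [15] and priority-based testing [2]. Small families of test schedules can also be constructed when the order is known [4], or when each event discloses its dependencies as it appears [13]. A black box discloses neither threads nor dependencies. Learning its order by pairwise comparisons takes $\Theta(n\log n+wn)$ queries [5], and adapting the divide-and-conquer methods of [3, 5] to schedules gives $O(w\log n)$ periods.

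We remove the dependence on $n$. For the AND firing rule of [7], $2w^2$ periods suffice (Theorem 2). For example, eight chosen periods determine any such system of width two, however large. A bound independent of $n$ is impossible with fewer than $w$ adaptive rounds (Theorems 1 and 3). Such a bound nevertheless exists for all monotone firing rules (Theorem 4). To our knowledge, these are the first bounds independent of $n$ when both threads and dependencies are hidden.

Our first algorithm splices chains along an antichain, as in Perles's proof of Dilworth's theorem [16]. It merges arbitrarily long runs of blocks in one step, in the spirit of Simon's factorization forests [17]. The second is built from greedy chains, although plain first-fit chain partitioning is unbounded already at width two [11].

## 2. The Learning Problem

### 2.1. Model of Computation

A system executes its tasks in periods, and no message crosses a period boundary. We fix the external inputs and assume that they determine all branch decisions, whatever the schedule. The same set $T$ of $n$ tasks then runs once in every period. Different inputs are treated separately. The corollary in Section 4 considers inputs that cannot be replayed.

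Each task has a *firing rule*, which says for which sets of completed tasks it is enabled. A task is *ready* if it is enabled and has not yet run. All rules are *monotone*: completing more tasks never disables a task. Such systems correspond to antimatroids [12]. In an *AND system*, each task waits for all members of a fixed set of tasks.

An *execution* is an ordering of $T$ in which each task is ready when its turn comes. The learner is given one arbitrary execution, the *reference trace*. We number the tasks so that this trace is $1,2,\dots,n$. Every partial execution can be completed, since the smallest uncompleted task is always ready.

### 2.2. Basic Definitions

**Definition 1 (Dependency order).** We write $x\prec y$ if $x$ precedes $y$ in every execution, and call $y$ a *successor* of $x$. Distinct tasks are *independent*, written $x\parallel y$, if neither is a successor of the other.

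Thus $\prec$ is a partial order, and $x\prec y$ implies $x<y$. In an AND system, $\prec$ is reachability in the message graph and the executions are its linear extensions. We identify an AND system with its order.

**Definition 2 (Width).** A *chain* is a set totally ordered by $\prec$. An *antichain* is a set of pairwise independent tasks. The *width* of a set is the size of its largest antichain.

By Dilworth's theorem [6], a set of width $k$ can be partitioned into $k$ chains. If its order is known, such a partition and a largest antichain can be computed in polynomial time [8].

**Definition 3 (Experiment).** An experiment specifies a total priority order on $T$ and runs one period. At each step the ready task of highest priority runs to completion. The result is the *trace*, the order in which the tasks ran.

The learner sees no messages and no ready queues.

### 2.3. Problem Formulation

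**Definition 4 (Exact learning problem).** Given the reference trace, determine $\prec$ by experiments. A learner works in *rounds*: it submits several experiments and then receives their traces. Its cost is the number of periods, excluding the reference trace.

A one-round learner chooses all priorities, possibly at random, before it sees any outcome.

## 3. The Learning Algorithms

This section describes the algorithms. Section 4 proves that each step can be carried out as stated.

### 3.1. Width-Guided Merging

The algorithm for AND systems uses one kind of experiment. To *demote* a set $S$, we give its members lower priority than all other tasks. Within $S$, and within its complement, smaller numbers have higher priority.

The algorithm keeps a partition of $1,\dots,n$ into consecutive intervals $B_1,\dots,B_m$, called *blocks*, and a partition of each block into chains. Initially every task is a block. While $m>1$, round $k=1,2,\dots$ proceeds as follows.

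1. Let $W_i=B_i\cup B_{i+1}$, where $B_{m+1}=\varnothing$. For each $j$, run one period that demotes the $j$-th chains of all odd blocks, and one that demotes the $j$-th chains of all even blocks. Read off the order inside every $W_i$ (Lemma 1).
2. Call an index $i<m$ *wide* if $W_i$ has width greater than $k$.
3. Form new blocks from left to right. A new block that starts with $B_s$ is $B_s\cup\dots\cup B_{j+1}$, where $j$ is the first wide index with $j\ge s$. If there is none, it is $B_s\cup\dots\cup B_m$.
4. Partition each new block into chains by splicing minimum chain partitions of the sets $W_i$, $i<m$, that it contains (Lemma 2). A new block consisting of $B_m$ alone keeps its partition.

Once $m=1$, a final round demotes each chain in turn and reads off the whole order. This round is skipped if there is only one chain.

Step 3 is what removes the dependence on $n$. Where neighboring blocks together have larger width, merging them raises a quantity that cannot exceed $w$. Elsewhere, any number of blocks can be merged without adding a chain.

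### 3.2. General Firing Rules

With OR activation, a task in a distant block may enable an earlier task, so blocks can no longer be examined in isolation. We use a different experiment.

The *greedy chain* of a list of distinct tasks starts with the first entry. Each further member is the first entry that is a successor of the previous member. A *sweep* of the list gives the lowest priority to its first entry, the next lowest to its second entry, and so on. Unlisted tasks have the highest priorities. A sweep reveals the greedy chain and all successors of each of its members (Lemma 3). A task whose set of successors is known is *resolved*.

The procedure $\mathrm{Resolve}(Z)$ resolves every task of a nonempty set $Z$. It first sweeps $Z$ in increasing order and obtains a chain $x_1\prec\dots\prec x_m$. Let $Z'$ be the rest of $Z$. For $z\in Z'$, define

$$lo(z)=|\{j: x_j\prec z\}|,\qquad hi(z)=\min\big(\{j: z\prec x_j\}\cup\{m+1\}\big).$$

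The *span* of $z$ is the integer interval $J(z)=[lo(z),\,hi(z)-1]$. Every value $lo(z)$ is now known, and $hi(z)$ becomes known when $z$ is resolved.

A subset of $Z'$ is *narrow* if some task of $Z$ is independent of all its members. A narrow set has smaller width than $Z$. We will show that each set $\{z:lo(z)=j\}$ is narrow. We will also show that, for a resolved $y\in Z'$, the set $\{z:lo(z)\in J(y)\}$ splits into four known narrow sets.

The procedure continues in stages $t=0,1,\dots$ until all of $Z$ is resolved. Stage $t$ starts with a family of integer intervals, called *ranges*, that covers $lo(z)$ for every unresolved $z$. Each range $E$ comes with a partition of $\{z:lo(z)\in E\}$ into at most $4t+1$ narrow parts. The ranges of stage 0 are single integers. A stage has three steps.

1. Select an inclusion-minimal covering subfamily $E_1,E_2,\dots$, sorted by left end. Assign each unresolved $z$ to one selected range that contains $lo(z)$. Restrict the parts of each range to its assigned tasks.
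2. For each residue $\rho$ modulo 4 and each $j\le 4t+1$, run a *batch*. The batch calls Resolve on the $j$-th part, if nonempty, of every $E_s$ with $s\equiv\rho$. These calls advance together: their next lists are concatenated in order of $s$ and submitted as one sweep. The batch ends when no call remains active.
3. After each sweep, consider the first entry $z$ of each call's list. If $z$ is on the greedy chain, give that call the portion of the chain in its list, with the successor sets. Otherwise abandon the call. If it belongs to $E_s$, and $y$ is the last chain member listed before $z$, create the range $J(y)\cup E_s$ for stage $t+1$.

The learner runs $\mathrm{Resolve}(T)$. A recursive call passes its lists to its caller, and only the outermost call performs experiments.

### 3.3. A Simple Example

Consider the AND system with message paths $1\to2\to5\to6$ and $3\to4\to7\to8$, and two further messages $1\to4$ and $5\to8$. Width-guided merging performs these experiments.

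| Round | Demoted set | Trace |
|---|---|---|
| 1 | 1, 3, 5, 7 | 1 2 3 4 5 6 7 8 |
| 1 | 2, 4, 6, 8 | 1 3 2 5 4 7 6 8 |
| 2 | 1, 2, 6 | 3 1 4 7 2 5 8 6 |
| 2 | 3, 7 | 1 2 5 6 3 4 7 8 |
| 2 | 4, 8 | 1 2 3 5 6 4 7 8 |
| 2 | 5 | 1 2 3 4 7 5 6 8 |
| 3 | 1, 2, 5, 6 | 3 1 4 7 2 5 8 6 |
| 3 | 3, 4, 7, 8 | 1 2 5 6 3 4 7 8 |

Round 1 finds $2\parallel3$, $4\parallel5$ and $6\parallel7$. The new blocks are $\{1,2,3\}$, $\{4,5\}$, $\{6,7\}$ and $\{8\}$. In round 2 no index is wide, so all four blocks are spliced at once into two chains. The pairs ordered alike in the two traces of round 3 are exactly the dependencies.

### 3.4. Use on a Distributed Controller

Both kinds of experiment can be performed on several processors, provided that the test harness can hold tasks back and detect when the system is idle. To demote $S$, it holds all of $S$ and releases the smallest held task whenever the system is idle. To sweep a list, it holds the first entry until the system is idle. It then puts a hold on the next listed task that has not run, releases the previous one, and repeats.

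Neither procedure needs the sender or receiver of any bus message. Since the learned order is exact, a preemption that it excludes is impossible under every scheduler, for the inputs tested.

## 4. Properties of the Algorithms

**Theorem 1 (Lower bounds).** Let $n,w\ge2$. Consider a learner for AND systems with $n$ tasks and width at most $w$ that always uses at most $q$ periods.

- (a) If it is deterministic and uses $r$ rounds, where $1\le r<w$, then $q\ge r(n^{1/r}-1)$.
- (b) If it is randomized, succeeds on each system with probability at least $2/3$, and uses $r$ rounds, where $1\le r<w$, then $q\ge \frac14 n^{1/(2^r-1)}$.
- (c) If it is deterministic and $n>w$, then $q\ge w$, whatever the number of rounds.

*Proof.* We use two facts about a fixed priority order.

- **(F1)** If $P\subseteq P'$ are orders and the trace on $P$ is a linear extension of $P'$, then it is also the trace on $P'$. Indeed, at each step the ready set for $P'$ is contained in that for $P$ and contains the chosen task.
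- **(F2)** If $D$ is closed under predecessors, then the trace restricted to $D$ is the trace of the order induced on $D$. Indeed, readiness in $D$ depends only on tasks of $D$.

*Construction.* Let $P_0$ be the empty order and $Z_0=\{1,\dots,n-1\}$. To obtain $P_i$, split $Z_{i-1}$ into consecutive groups $G_1,G_2,\dots$ and choose a *survivor* $z_j$ in each $G_j$. Let $Z_i$ be the set of survivors. For every $j$ and every $u\in G_j\setminus\{z_j\}$, add to $P_{i-1}$ the relations

$$u\prec v\quad\text{for all } v\in Z_{i-1}\cup\{n\}\text{ with } v>u,\ v\ne z_j,$$

and take the transitive closure. By induction, the tasks of $Z_i\cup\{n\}$ have no successors in $P_i$. The set $C_i=Z_{i-1}\setminus Z_i$ is a chain whose members precede $n$.

Answer round $i$ with the traces on $P_i$. Call the round *good* if no survivor is the last of its group to run in any of these traces.

*Claim.* Fix $P_{i-1}$, the groups, the survivors $z_1,\dots,z_{j-1}$ and a priority order. There is a task $v^*\in G_j$ such that any survivor $z_j\ne v^*$ runs before $v^*$, however the later survivors are chosen.

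To prove this, let $D$ consist of all tasks except $n$ and those in $G_j,G_{j+1},\dots$. The set $D$ is closed under predecessors, and its induced order is already fixed. By (F2), it runs in a fixed sequence $d_1,\dots,d_h$. Let $d_0$ denote the start of the period and $d_{h+1}$ its end.

If $v\in G_j$ is chosen as survivor, all its predecessors lie in $D$. Let $d_{\alpha(v)}$ be the last of them, with $\alpha(v)=0$ if there are none. These tasks precede $v$ under every other choice of survivor as well. Let $\tau(v)$ be the least $t>\alpha(v)$ such that $d_t$ has lower priority than $v$, or $h+1$ if there is none.

Under every choice, $v$ runs after $d_{\tau(v)-1}$. This is because, for $\alpha(v)<t<\tau(v)$, the task $d_t$ is ready once $d_{t-1}$ has run and has higher priority than $v$. If $v$ is the survivor, it is ready immediately after $d_{\tau(v)-1}$ and runs before $d_{\tau(v)}$.

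Let $v^*$ be the task of lowest priority among those that maximize $\tau$, and let $v\neq v^*$ be the survivor. If $\tau(v)<\tau(v^*)$, then $v$ runs before $d_{\tau(v)}$ and $v^*$ runs after it. If $\tau(v)=\tau(v^*)$, then $v$ is ready before $v^*$ can run and has the higher priority. This proves the claim.

*Two indistinguishable systems.* Suppose that rounds $1,\dots,i$ are good. We show by induction that all their answers are traces on $P_i$ and list $Z_i\cup\{n\}$ in increasing order. Earlier answers list $Z_{i-1}\cup\{n\}$ in increasing order, so they respect the added relations, and (F1) applies. In an answer of round $i$, each $z_j$ runs before some other member of $G_j$. That member precedes all later survivors and $n$. This completes the induction.

Obtain $P'_i$ from $P_i$ by making $Z_i$ an increasing chain, and $P''_i$ by making $Z_i\cup\{n\}$ an increasing chain. By (F1), both agree with all answers so far. For $1\le i\le r$, both are covered by the $i+1\le w$ chains $C_1\cup\{n\},C_2,\dots,C_i,Z_i$. If $Z_i\neq\varnothing$, they differ on whether $\max Z_i$ precedes $n$.

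*(a)* Suppose that $(1+q/r)^r<n$. If round $i$ has $q_i$ experiments, use $\lfloor|Z_{i-1}|/(q_i+1)\rfloor$ groups, each of size at least $q_i+1$. By the claim, survivors can be chosen from left to right so that the round is good. By the inequality of arithmetic and geometric means, each product $\prod_{l\le i}(q_l+1)$ is at most $(1+q/r)^r$, hence at most $n-1$. So

$$|Z_i|=\Big\lfloor (n-1)\Big/\prod_{l\le i}(q_l+1)\Big\rfloor\ge1$$

throughout. The learner fails on $P'_r$ or on $P''_r$.

*(b)* Clearly $q\ge1$. Put $m_r=1$ and $m_{i-1}=4q\,m_i^2$, so that $m_0=(4q)^{2^r-1}$. Suppose that $m_0\le n-1$. At step $i$, use $m_i$ groups of size at least $4q\,m_i$, and choose the survivors independently and uniformly. Let the hidden system be $P'_r$ or $P''_r$, according to a fair coin.

Imagine answering round $i$ on $P_i$, and stopping the learner if it exceeds its budget. The experiments of round $i$ are then chosen independently of the random choices at step $i$. By the claim, each experiment spoils its round with probability at most $m_i/(4q\,m_i)=1/(4q)$. So all rounds are good with probability at least $3/4$. In that event the imagined answers are the real ones for both values of the coin. The learner therefore errs with probability at least $3/8>1/3$.

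*(c)* Let the first $n-w-1$ tasks form a chain that precedes all other tasks. Let the next $w$ tasks $a_1,\dots,a_w$ be pairwise independent and precede $n$. With fewer than $w$ experiments, some $a_j$ is never the last of these $w$ tasks to run. Deleting the relation $a_j\prec n$ then changes no trace, and the width remains $w$. □

**Lemma 1 (Windows).** In an AND system, let $V_1,V_2,\dots$ be disjoint intervals of $1,\dots,n$, and let $C_i\subseteq V_i$ be chains. The trace obtained by demoting $S=\bigcup_i C_i$ determines whether $x\prec y$, for every $i$, every $x\in C_i$ and every $y\in V_i$.

*Proof.* Define
$$a_S(y)=\max\big(\{x\in S:x\preceq y\}\cup\{0\}\big).$$
Suppose that some $x\in S$ with $x>a_S(y)$ runs before $y$. At that moment some task $u\preceq y$ is ready. Either $u\notin S$ or $u\le a_S(y)<x$. In both cases $u$ has higher priority than $x$, a contradiction. Hence $a_S(y)$ is the largest member of $S$ that runs no later than $y$, or 0 if there is none. It can therefore be read from the trace.

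Now let $x\in C_i$ and $y\in V_i$. If $x\preceq y$, then $a_S(y)\ge x$. Conversely, suppose that $a_S(y)\ge x$. Then $x\le a_S(y)\le y$, so $a_S(y)\in S\cap V_i=C_i$. Since $C_i$ is a chain, $x\preceq a_S(y)\preceq y$. □

**Lemma 2 (Splicing).** Let $X,Y,Z$ be consecutive intervals, and let $A\subseteq Y$ be an antichain of size $k$. From $A$, a partition of $X\cup Y$ into $c$ chains, and a partition of $Y\cup Z$ into $d$ chains, one can construct a partition of $X\cup Y\cup Z$ into at most $c+d-k$ chains.

*Proof.* For $a\in A$, let $C_a$ and $D_a$ be the chains that contain $a$ in the two partitions. Different members of $A$ lie in different chains. Replace each pair $C_a,D_a$ by the single chain
$$\{x\in C_a:x\le a\}\ \cup\ \{x\in D_a:x\ge a\},$$
and keep all other chains.

A task dropped from the first partition is a successor of a member of $A$, so it is not in $X$. A task dropped from the second is a predecessor of a member of $A$, so it is not in $Z$. No task is dropped from both, because $A$ is an antichain. Every task thus remains covered, and deleting duplicates gives a partition. □

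**Theorem 2 (Convergence for AND systems).** On an AND system of width $w$, width-guided merging returns the exact dependency order in polynomial time, without knowing $w$. It uses at most $w+1$ rounds and at most
$$\min\{\,2w^2,\ \ 2w\log_2(n/w)+7w\,\}$$
periods. Every independent pair appears in both orders among the at most $w$ traces of the final round.

*Proof.* We prove by induction that the following hold at the start of round $k$.

1. Every block except possibly the last has width at least $k$.
2. Every block is partitioned into at most $c_k=\min\{w,2^{k-1}\}$ chains.
3. The number $m$ of blocks is at most $\lceil n/2^{k-1}\rceil$.

*Base case.* For $k=1$ the blocks are single tasks.

*Induction step.* The intervals $W_i$ with $i$ of a given parity are disjoint. By Lemma 1, step 1 uses at most $2c_k$ periods to find all relations from $B_i$ into $W_i$, for every $i$. No relation leads from $B_{i+1}$ to $B_i$, so the order on every $W_i$ is known. Each $W_i$ has width at most $\min\{w,2c_k\}= c_{k+1}$. For $i<m$, we can compute an antichain of size $k$ in $B_i$. If such an $i$ is not wide, then $W_i$ has width exactly $k$.

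Consider a new block $B_s\cup\dots\cup B_{j+1}$ with $s\le j<m$. None of $s,\dots,j-1$ is wide. Start with a minimum chain partition of $W_s$. For $i=s+1,\dots,j$, apply Lemma 2 with
$$X=B_s\cup\dots\cup B_{i-1},\qquad Y=B_i,\qquad Z=B_{i+1}.$$
Before this application, $X\cup Y$ has at most $\mathrm{width}(W_{i-1})=k$ chains. After it, there are at most $k+\mathrm{width}(W_i)-k=\mathrm{width}(W_i)$. The new block therefore has at most $c_{k+1}$ chains. So does a new block consisting of $B_m$ alone. This proves statement 2.

Every new block except possibly the last contains some $W_j$ with $j$ wide. It thus has width at least $k+1$ and contains at least two old blocks. This proves statements 1 and 3.

*Termination.* If round $w$ starts with $m>1$, no index is wide and all blocks merge. So there are at most $w$ merging rounds. The final round uses at most $w$ periods. It determines $\prec$ by Lemma 1, applied to the single interval $T$.

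*Cost.* For $w\ge2$, the total is at most $2+2w(w-1)+w\le2w^2$. For $w=1$ it is at most 2. For the other bound, the merging rounds with $2^{k-1}\le w$ cost less than $4w$ together. By statement 3, every other merging round has $w<2^{k-1}<n$. There are at most $\log_2(n/w)+1$ of these, each costing at most $2w$. The final round adds at most $w$. All computations are polynomial.

*Final traces.* Let $x\parallel y$, and let $C$ be the final chain containing $x$. The proof of Lemma 1 shows that $a_C(y)<x$, and that $y$ runs before $x$ when $C$ is demoted. The chain containing $y$ gives the opposite order. □

**Theorem 3 (Adaptivity threshold).** Fix $w\ge2$ and $r\ge1$. Let $R(n)$ be the least worst-case number of periods of a deterministic $r$-round learner for AND systems of width at most $w$. If $r\le w-1$, then $R(n)=\Theta(n^{1/r})$. If $r\ge w+1$, then $R(n)\le2w^2$ for all $n$.

*Proof.* By Theorems 1 and 2, only the upper bound for $r<w$ remains. Let $b=\lceil n^{1/r}\rceil$ and start with singleton blocks. In each round, merge the blocks in consecutive groups of $b$, allowing a smaller last group. Each merged block has at most $bw$ known chains. By Lemma 1, $bw$ periods reveal the order inside all merged blocks, and each can then be repartitioned into at most $w$ chains. After $r$ rounds one block remains. The cost is at most $rbw$. □

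**Corollary (Uncontrolled branches).** Let $P$ be an order of width $w$ on $T$, with a known linear extension $1,\dots,n$. Suppose that each period runs a random subset of $T$ as an AND system whose order is contained in $P$. Suppose that this system is drawn independently of the past and of the priorities, and contains each given relation of $P$ with probability at least $p>0$. Then, for $0<\delta<1$, the order $P$ can be learned with probability at least $1-\delta$ from $2w^2\lceil p^{-1}\ln(2n^3/\delta)\rceil$ periods.

*Proof.* The algorithm uses a trace only through the values $a_S(y)$, and $a_S(y)=y$ for $y\in S$. Repeat each experiment $N=\lceil p^{-1}\ln(2n^3/\delta)\rceil$ times. For $y\notin S$, take the largest value observed, or 0 if $y$ never runs. No observation exceeds the value for $P$. If that value is $x>0$, it is observed whenever the relation $x\prec y$ is present. The error-free run needs at most $2w^2n\le 2n^3$ values, and each is missed with probability at most $e^{-pN}$. □

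We now turn to arbitrary monotone rules.

**Lemma 3 (Sweeps).** In a monotone system, the trace of a sweep determines the greedy chain of its list and the successors in $T$ of every member of that chain.

*Proof.* Suppose that the set $D$ has run and $x$ is the only ready task. We show that the successors of $x$ are exactly the tasks outside $D\cup\{x\}$. No member of $D$ is a successor, since it runs before $x$ in this execution. In any execution, the first task outside $D$ is enabled by a subset of $D$. By monotonicity it is enabled by $D$, so it is $x$. Hence $x$ precedes every other task outside $D$.

A task with the lowest priority among the uncompleted tasks runs only when it is the only ready task. This applies to the first entry of the list, so the tasks after it in the trace are its successors. If any of them is listed, the one of lowest priority is the next member of the greedy chain. The claim follows by induction. □

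**Theorem 4 (Convergence for monotone rules).** For every system with monotone firing rules whose dependency order has width $w$, $\mathrm{Resolve}(T)$ determines that order exactly in at most $(4w)^{2w}$ periods, without knowing $w$.

*Proof.* Define $f(1)=1$ and
$$f(w)=1+(w+1)(8w+4)\,f(w-1).$$
We prove by induction that, given correct answers, Resolve resolves any set $Z$ of width at most $w$ within $f(w)$ sweeps. If $w=1$, the first greedy chain is all of $Z$. Let $w\ge2$ and use the notation of Section 3.2. By transitivity, for $y,z\in Z'$,

$$y\prec z\ \Longrightarrow\ lo(y)\le lo(z)\ \text{ and }\ hi(y)\le hi(z), \tag{1}$$

$$hi(y)\le lo(z)\ \Longrightarrow\ y\prec z. \tag{2}$$

*Narrow sets.* Let $lo(z)=j$. The task $z$ was a candidate for position $j+1$ of the first greedy chain. So $x_{j+1}$ exists and $x_{j+1}<z$. Since $x_{j+1}\not\prec z$, we have $z\parallel x_{j+1}$. Thus $\{z:lo(z)=j\}$ is narrow.

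Now let $y\in Z'$ be resolved, with $J(y)=[a,b]$. The tasks with $lo(z)=a$ and those with $lo(z)=b$ form two narrow sets. Divide the tasks with $a<lo(z)<b$ into two more sets.

- If $y\not\prec z$, then $z\parallel y$, because (1) excludes $z\prec y$.
- If $y\prec z$, then $z\parallel x_b$. Indeed, $x_b\not\prec z$ because $lo(z)<b$. Also $z\not\prec x_b$, because otherwise $y\prec x_b$, contrary to $hi(y)=b+1$.

All four sets can be computed from the answers received.

*Answers to recursive calls.* The members of a greedy chain appear in list order, since a successor of one member is also a successor of all earlier members. So if the greedy chain of a concatenation contains the first entry of one of the lists, its portion in that list is the greedy chain of that list alone. Every recursive call therefore receives correct answers until it finishes or is abandoned. Its set is narrow, so each batch takes at most $f(w-1)$ sweeps.

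*Progress between stages.* We show that the ranges of stage $t$ have the properties required in Section 3.2, and also the following one:

> For each range $E$, there is an antichain of $t$ tasks of $Z'$ whose spans are contained in $E$.

This is clear for $t=0$. Assume it for stage $t$. In a minimal cover, both the left ends and the right ends increase strictly. Moreover, $E_s$ and $E_{s+2}$ are disjoint, since otherwise their union would contain $E_{s+1}$.

Suppose that a call belonging to $E_s$ is abandoned, with $y$ and $z$ as in step 3. The task $y$ exists, because the first entry of the concatenation is on the chain. It is resolved by this sweep, and it belongs to a call for some $E_{s'}$ with $s'\le s-4$. We have $y\not\prec z$, since otherwise the chain member after $y$ would be listed no later than $z$. By (2), $lo(z)\le hi(y)-1$. Hence

$$lo(y)\ <\ \min E_{s'+2}\ \le\ \max E_{s'+2}\ <\ lo(z)\ \le\ hi(y)-1. \tag{3}$$

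In particular, $J(y)$ and $E_s$ both contain $lo(z)$, so their union is an interval. The tasks whose $lo$ value lies in this union split into at most $4+(4t+1)=4(t+1)+1$ known narrow parts.

Let $A$ be the antichain for $E_{s'+2}$. By (3), every $u\in A$ satisfies $lo(y)<lo(u)$ and $hi(u)<hi(y)$. By (1), $y\parallel u$. Thus $A\cup\{y\}$ is an antichain of $t+1$ tasks, and all their spans lie in $J(y)$.

Every task still unresolved after stage $t$ belonged to an abandoned call, so the new ranges cover its $lo$ value. This establishes all the properties for stage $t+1$.

*Cost.* No call is abandoned in stage $w$, since that would produce an antichain of size $w+1$. So $Z$ is resolved by the end of that stage. The number of batches is at most
$$\sum_{t=0}^{w}4(4t+1)=(w+1)(8w+4),$$
which gives at most $f(w)$ sweeps. For $w\ge2$ we have $f(w)\le16w^2f(w-1)$, and hence $f(w)\le(4w)^{2w}$. By Lemma 3, each sweep of the outermost call takes one period. □

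For AND systems, the width equals the largest number of tasks that can be ready at once. For general rules, that number cannot replace the width in Theorem 4. To see this, let tasks $1$ and $n-1$ be ready initially, let each task between them be enabled by either neighbor, and let task $n$ wait for all the others. In variant $j$, task $n$ does not wait for task $j$. At most two tasks are ever ready in any of these systems, and their dependency orders differ. An experiment distinguishes variant $j$ from the original only if $j$ runs last among $1,\dots,n-1$. A deterministic learner therefore needs $n-1$ periods.

## 5. Conclusion

With replayable inputs, monotone firing rules and control of priorities, the exact dependency order of a black box system can be learned from a number of periods that depends only on its width. The algorithms construct the exhaustive traces that passive model generation has to assume, and they detect when they are done.

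Three gaps remain. For AND systems, the worst-case cost of deterministic learning lies between $w$ and $2w^2$, and we have not determined its order of growth. The case of exactly $w$ rounds is open. For general monotone rules, we do not know whether a bound polynomial in $w$ is possible.
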